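# A short proof of feasibility and convergence for log-barrier GNE seeking with passive agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Romano and Pavel proved that log-barrier gradient feedback steers passive agents to an approximate generalized Nash equilibrium without violating the shared constraints. Their setting is a convex game with a Lipschitz, strictly monotone pseudo-gradient, a compact convex feasible set, a strictly feasible start, and observable agents with strongly convex storage. We give a short proof of this full-information theorem. One energy estimate shows that the barrier grows at most linearly in time, so no invariant set has to be constructed. For strongly monotone games we deduce their two distributed results in corrected form, one under a connectivity bound and the other under a stricter passivity inequality and fast communication. Examples show that corrections are needed.

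## I. Introduction

When the players of a game are physical systems, a shared constraint often describes a capacity or a safety limit. A feedback that seeks a generalized Nash equilibrium (GNE) should then respect it during the transient. Distributed primal-dual schemes such as [2], [3] guarantee the shared constraints only in the limit. Romano and Pavel [1] obtained feasibility at all times for nonlinear passive agents by adding a logarithmic barrier to the costs. More recently, Meng, Li and Pavel [4] used control barrier functions, a different feedback, for affine constraints and multi-integrator agents. They also report a later log-barrier scheme with exact convergence. We have not examined the proof for that scheme, and our comparisons are with [1].

The difficulty in [1] is that the storage function bounds the state but does not keep the output away from the boundary of the feasible set. The proof there intersects sublevel sets of the storage and of a shifted barrier. It verifies in seven cases that the intersection is a "practical set", tunes one level against the other, and applies a tangent-cone formula and Nagumo's theorem.

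*Contributions.* We prove the main theorem [1, Thm. 1], including convergence from every strictly feasible initial state, from two observations.

1. For feasibility, the barrier only has to stay finite on bounded time intervals. This follows by completing a square.
2. For convergence, one strictly feasible limit point is enough. The dissipation inequality supplies it.

The first step adapts the classical energy estimate for forced gradient flows [5, Ch. III]; see also [6]. A related negative quadratic term appears in the boundary calculation of [1]. The second step is LaSalle's argument [7], applied to a single limit point. The storage function and its dissipation inequality are those of [8], [1]. What is new is that these steps replace the whole invariant-set construction. No result of [1] is assumed.

Sections II and III give the background and the game. Section IV contains the main proof. Sections V and VI derive corrected forms of [1, Thms. 2 and 3], and Section VII gives the counterexamples that explain the corrections.

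*Notations:* $\|\cdot\|$ is the Euclidean norm, $\operatorname{col}$ stacks vectors or matrices, $\mathbf 1$ is a vector of ones, and $\otimes$ is the Kronecker product.

## II. Background

### A. Differential Equations

We use two standard facts about a locally Lipschitz vector field on an open set $X$ [9]. A maximal solution that stays in a compact subset of $X$ is defined for all $t\ge0$. Solutions are unique and depend continuously on the initial state. We also use that a locally Lipschitz function of time is differentiable almost everywhere and is the integral of its derivative.

### B. Convex Functions

If $\phi$ is proper, lower semicontinuous and convex, then $\phi+\frac12\|\cdot-v\|^2$ has a unique minimizer $\operatorname{prox}_\phi(v)$, which is continuous in $v$ [10].

### C. Graph Theory

Let $L$ be the Laplacian of a connected undirected graph, $\lambda_2>0$ its second smallest eigenvalue, and $\mathbf L=L\otimes I_m$. The kernel of $\mathbf L$ consists of the vectors $\mathbf 1\otimes v$. For $e$ orthogonal to this kernel, $e^\top\mathbf Le\ge\lambda_2\|e\|^2$.

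## III. Problem Formulation

Agent $i\in\{1,\dots,N\}$ has action $y_i\in\mathbb R^{m_i}$ and cost $\mathcal J_i(y_i,y_{-i})$. The profile $y=\operatorname{col}(y_i)\in\mathbb R^m$ must lie in $\Omega=\{y:g_\ell(y)\le0,\ \ell=1,\dots,p\}$. The pseudo-gradient is $F(y)=\operatorname{col}(\nabla_i\mathcal J_i(y))$.

**Assumption 1.** Each $\mathcal J_i$ is convex and $C^1$ in $y_i$. Each $g_\ell$ is convex and $C^2$. The set $\Omega$ is compact, and $D:=\{y:g(y)<0\}$ is nonempty, so that $D=\operatorname{int}\Omega$.

**Assumption 2.** $F$ is $\theta_1$-Lipschitz on $\mathbb R^m$, and for all $y\ne y'$ the quantity $(y-y')^\top(F(y)-F(y'))$ is

- (a) positive, or
- (b) at least $\mu\|y-y'\|^2$, where $\mu>0$.

Fix $\rho>0$ and set
$$\phi(y)=-\rho\sum_{\ell=1}^p\log(-g_\ell(y))\quad\text{on }D,\qquad \phi=+\infty\quad\text{elsewhere}.$$
This function is convex, and it is $C^2$ on $D$. It tends to $+\infty$ at $\partial D$, so its sublevel sets are closed subsets of $\mathbb R^m$ contained in $D$. The *penalized game* has costs $\mathcal J_i+\phi$.

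**Definition 1.** A profile in $\Omega$ is an *$\varepsilon$-GNE* if no agent can lower its cost by more than $\varepsilon$ through a feasible unilateral change. It is an *$\varepsilon$-vGNE* if the same dual variables certify this for all agents.

**Lemma 1.** *Under Assumptions 1 and 2(a), the penalized game has a unique Nash equilibrium $y^*\in D$. It satisfies*
$$F(y^*)+\nabla\phi(y^*)=0\tag{1}$$
*and is an $\varepsilon$-vGNE of the original game with $\varepsilon=p\rho$.*

*Proof.* By convexity, the Nash equilibria in $D$ are the solutions of (1). These are the fixed points of $y\mapsto\operatorname{prox}_\phi(y-F(y))$, which maps $\Omega$ continuously into $D$. Brouwer's theorem gives existence, and strict monotonicity of $F+\nabla\phi$ gives uniqueness.

The last claim is the usual duality-gap bound [11, §11.2]. Put $\nu_\ell=-\rho/g_\ell(y^*)>0$. For $y=(y_i,y^*_{-i})\in\Omega$, convexity and (1) give
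$$\mathcal J_i(y)-\mathcal J_i(y^*)\ge-\sum_\ell\nu_\ell\nabla g_\ell(y^*)^\top(y-y^*)\ge\sum_\ell\nu_\ell\big(g_\ell(y^*)-g_\ell(y)\big)\ge-p\rho.\qquad\blacksquare$$

## IV. Full-Information Gradient Feedback

The action of agent $i$ is the output of
$$\dot x_i=f_i(x_i)+G_iu_i,\qquad y_i=G_i^\top\nabla V_i(x_i).$$
With $f=\operatorname{col}(f_i)$, $G=\operatorname{blkdiag}(G_i)$ and $V=\sum_iV_i$, the stacked plant is
$$\dot x=f(x)+Gu,\qquad y=h(x):=G^\top\nabla V(x).$$
The following properties hold whenever each agent satisfies [1, Asm. 3].

**Assumption 3.**

- (a) $f$ is Lipschitz, $V$ is $\sigma$-strongly convex, and $\nabla V$ is $\Lambda$-Lipschitz.
- (b) (Passivity.) $(\nabla V(x)-\nabla V(x'))^\top(f(x)-f(x'))\le0$ for all $x,x'$.
- (c) For each $\bar y$ there is a state $\pi(\bar y)$ with $f(\pi(\bar y))=0$ and $h(\pi(\bar y))=\bar y$.
- (d) (Observability.) The only solution of $\dot x=f(x)$ on $[0,\infty)$ with $h(x)\equiv\bar y$ is $x\equiv\pi(\bar y)$.

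The feedback $u_i=-\nabla_i\mathcal J_i(y)-\nabla_i\phi(y)$ gives
$$\dot x=f(x)-G\big(F(y)+\nabla\phi(y)\big),\qquad y=h(x).\tag{2}$$
This vector field is locally Lipschitz on the open set $X=h^{-1}(D)$. By (1), it vanishes at $x^*=\pi(y^*)$.

The storage function $W(x)=V(x)-V(x^*)-\nabla V(x^*)^\top(x-x^*)$ satisfies
$$\tfrac\sigma2\|x-x^*\|^2\le W(x)\le\tfrac\Lambda2\|x-x^*\|^2.\tag{3}$$
Assumption 3(b) gives $\nabla W^\top f\le0$, and $G^\top\nabla W=y-y^*$. Hence, by (1) and monotonicity of $\nabla\phi$, solutions of (2) obey
$$\dot W\le-(y-y^*)^\top\big(F(y)+\nabla\phi(y)\big)\le-\eta(y),\tag{4}$$
where $\eta(y):=(y-y^*)^\top(F(y)-F(y^*))$. The function $\eta$ is continuous on all of $\mathbb R^m$ and positive except at $y^*$.

**Lemma 2.** *Under Assumptions 1, 2(a) and 3, every solution of (2) with $y(0)\in D$ is bounded, is defined for all $t\ge0$, and satisfies $y(t)\in D$.*

*Proof.* Let $[0,T)$ be the maximal interval of existence in $X$. By (3) and (4), $x$ is bounded on it. So $b:=f(x)-GF(y)$ is bounded too, say $\|b\|\le B$. Equation (2) reads $G\nabla\phi(y)=b-\dot x$.

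The curve $w(t)=\nabla V(x(t))$ is locally Lipschitz. Applying Assumption 3(a) to difference quotients gives $\|\dot w\|\le\Lambda\|\dot x\|$ and $\dot x^\top\dot w\ge\sigma\|\dot x\|^2$ almost everywhere. Since $y=G^\top w$,
$$\frac{d}{dt}\phi(y)=(b-\dot x)^\top\dot w\le\Lambda B\|\dot x\|-\sigma\|\dot x\|^2\le\frac{\Lambda^2B^2}{4\sigma}\quad\text{a.e.}\tag{5}$$
If $T$ were finite, $\phi(y(t))$ would be bounded above by some $d$. The solution would then stay in $\{x:W(x)\le W(x(0)),\ \phi(h(x))\le d\}$, a compact subset of $X$. This contradicts maximality. $\blacksquare$

**Theorem 1** ([1, Thm. 1]). *Under Assumptions 1, 2(a) and 3, the equilibrium $x^*=\pi(y^*)$ of (2) is asymptotically stable, where $y^*$ is the $p\rho$-vGNE of Lemma 1. Every solution with $y(0)\in\operatorname{int}\Omega$ satisfies $y(t)\in\operatorname{int}\Omega$ for all $t\ge0$ and converges to $x^*$.*

*Proof.* Feasibility is Lemma 2, and stability follows from (3) and (4).

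By (4), $W(x(t))$ decreases to a limit $W_\infty$, and $\int_0^\infty\eta(y(t))\,dt<\infty$. As $x$ is bounded, there are times $t_j\to\infty$ with $\eta(y(t_j))\to0$ and $x(t_j)\to\xi_0$ for some $\xi_0$. Then $h(\xi_0)=y^*$, so $\xi_0\in X$.

Let $\xi$ be the solution of (2) from $\xi_0$. Continuous dependence gives
$$W(\xi(s))=\lim_jW(x(t_j+s))=W_\infty\qquad\text{for all }s\ge0.$$
Thus $h(\xi)\equiv y^*$ by (4), and then $\dot\xi=f(\xi)$ by (1). Observability gives $\xi\equiv x^*$. Hence $W_\infty=0$, and $x(t)\to x^*$ by (3). $\blacksquare$

**Remark 1.** Uniqueness of the equilibrium, a separate lemma in [1], follows from convergence. Unlike the proof in [1], this one uses neither a Hessian of $V$ nor strict convexity of $\phi$. The hypothesis in [1] that the $g_\ell$ are all affine or include a strictly convex function is therefore unnecessary.

**Remark 2.** Apart from Assumption 3, the proofs of Lemma 2 and Theorem 1 use only the following:

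- $F$ is Lipschitz;
- $\phi$ is convex, has closed sublevel sets, and is $C^2$ on its open domain;
- (1) holds, and $\eta>0$ away from $y^*$.

In particular, the domain of $\phi$ may be unbounded, and $F$ need not be monotone.

## V. Partial-Information Gradient Feedback

Agent $i$ now holds a vector $\mathbf y^i\in\mathbb R^m$ consisting of its own action and its estimates of the other actions. It can still evaluate $\nabla_i\phi(y)$.

**Assumption 4.** The agents communicate over a connected undirected graph with Laplacian $L$.

Let $\mathbf y=\operatorname{col}(\mathbf y^i)$. Let $\mathcal R$ and $\mathcal S$ select the actions $y=\mathcal R\mathbf y$ and the estimates $\hat y=\mathcal S\mathbf y$, so that $\mathbf y=\mathcal R^\top y+\mathcal S^\top\hat y$. The extended pseudo-gradient $\mathbf F(\mathbf y)=\operatorname{col}(\nabla_i\mathcal J_i(\mathbf y^i))$ satisfies $\mathbf F(\mathbf 1\otimes v)=F(v)$. Its $i$th block is $\theta_1$-Lipschitz in $\mathbf y^i$, so $\mathbf F$ has a Lipschitz constant $\theta_2\le\theta_1$. The closed loop of [1] is
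$$\dot x=f(x)-G\big(\mathbf F(\mathbf y)+\nabla\phi(y)+\mathcal R\mathbf L\mathbf y\big),\qquad\dot{\hat y}=-\mathcal S\mathbf L\mathbf y.\tag{6}$$

Put $\mathcal F(\mathbf y)=\mathcal R^\top\mathbf F(\mathbf y)+\mathbf L\mathbf y$ and $\mathbf y^*=\mathbf 1\otimes y^*$. The next lemma is a variant of the restricted monotonicity estimates in [12], [2], [3].

**Lemma 3.** *Under Assumptions 1, 2(b) and 4, suppose that*
$$4\mu\lambda_2>(\theta_1+\theta_2)^2.\tag{7}$$
*Then $(\mathbf y-\mathbf y^*)^\top(\mathcal F(\mathbf y)-\mathcal F(\mathbf y^*))>0$ for all $\mathbf y\ne\mathbf y^*$.*

*Proof.* Write $\mathbf y=\mathbf 1\otimes v+e$ with $e\perp\ker\mathbf L$. Since $y-v=\mathcal Re$,
$$\|\mathbf F(\mathbf y)-F(y)\|\le\|\mathbf F(\mathbf y)-F(v)\|+\|F(v)-F(y)\|\le(\theta_1+\theta_2)\|e\|.$$
The quantity in the lemma equals $(y-y^*)^\top(\mathbf F(\mathbf y)-F(y^*))+e^\top\mathbf Le$, and so is at least
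$$\mu\|y-y^*\|^2-(\theta_1+\theta_2)\|y-y^*\|\|e\|+\lambda_2\|e\|^2.$$
By (7), this is positive unless $y=y^*$ and $e=0$, that is, unless $\mathbf y=\mathbf y^*$. $\blacksquare$

**Theorem 2.** *Under Assumptions 1, 2(b), 3, 4 and condition (7), the equilibrium $(x^*,\mathcal S\mathbf y^*)$ of (6) is asymptotically stable. Every solution with $y(0)\in\operatorname{int}\Omega$ converges to it and satisfies $y(t)\in\operatorname{int}\Omega$ for all $t\ge0$.*

*Proof.* Regard the estimates as extra integrators. The enlarged plant has state $(x,\hat y)$, drift $\operatorname{col}(f,0)$, input matrix $\operatorname{col}(G\mathcal R,\mathcal S)$ and storage $V(x)+\frac12\|\hat y\|^2$. Its output is $\mathbf y$, and it inherits Assumption 3. System (6) is (2) for this plant, with $\mathcal F$ in place of $F$ and $\phi\circ\mathcal R$ in place of $\phi$. The analogue of (1) holds at $\mathbf y^*$. By Lemma 3 and Remark 2, the proof of Theorem 1 applies. $\blacksquare$

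**Remark 3.** The condition in [1, Thm. 2] is $\mu(\lambda_2-\theta_2)>\theta_2^2$. It implies (7) when $\mu$ is the monotonicity modulus and $\theta_2$ is a common Lipschitz constant of $F$ and $\mathbf F$, as in [13, Lem. 1]. This is the reading that we prove. If $\theta_2$ bounds only $\mathbf F$, as the wording of [1] permits, the statement is false (Example 1). Also, [1, Asm. 2(b)] prints the modulus as $\mu/2$, while the estimates in [1] use $\mu$. We follow the estimates.

## VI. Fully-Distributed Constraint Information

In the last scheme of [1], the barrier gradient is also evaluated at estimates, which evolve on a fast time scale:
$$\epsilon\dot z=y-z,\qquad\epsilon\dot{\hat y}=-\mathcal S\mathbf L\mathbf y,\qquad\dot x=f(x)-kG\big(\mathbf F(\mathbf y)+\operatorname{col}(\nabla_i\phi(z_i,\hat y^i))\big).\tag{8}$$
Here $\hat y^i$ denotes the estimates held by agent $i$. We need only the following consequence of [1, Asm. 5].

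**Assumption 5.** There are $\alpha,\beta>0$ such that $\nabla W(x)^\top f(x)\le-\alpha\|x-x^*\|^2+\beta\|h(x)-y^*\|^2$ for all $x$.

Let $Ey=\operatorname{col}(y,\mathcal S(\mathbf 1\otimes y))$, and define the estimation error $e=\operatorname{col}(z,\hat y)-Ey$. This change of variables is bi-Lipschitz and turns (8) into
$$\dot x=q(x,e),\qquad\dot e=-\epsilon^{-1}He-E\dot y\quad\text{a.e.},\tag{9}$$
where $H=\operatorname{blkdiag}(I,\mathcal S\mathbf L\mathcal S^\top)$ and $\|\dot y\|\le\Lambda\|G\|\|q(x,e)\|$.

We have $H\succeq aI$ for some $a>0$, because $\mathcal S^\top r=\mathbf 1\otimes v$ forces $v=\mathcal R\mathcal S^\top r=0$. The map $q$ does not depend on $\epsilon$. It is Lipschitz on compact subsets of the open set
$$\mathcal O=\{(x,e):y\in D\text{ and }(z_i,\hat y^i)\in D\text{ for all }i\}\supset X\times\{0\}.$$
Moreover, $\dot x=q(x,0)$ is (2) with $kF$ and $k\phi$ in place of $F$ and $\phi$.

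**Theorem 3.** *Let Assumptions 1, 2(b) and 3–5 hold, and fix $k>0$.*

*(a) For all sufficiently small $\epsilon>0$, depending on $k$, the equilibrium $(x,e)=(x^*,0)$ is locally exponentially stable.*

*(b) Fix also $x_0\in X$ and a ball $\mathcal B=\{e:\|e\|^2\le\gamma\}$ with $\{x_0\}\times\mathcal B\subset\mathcal O$. For all sufficiently small $\epsilon>0$, depending on $k$, $x_0$ and $\gamma$, every solution from $\{x_0\}\times\mathcal B$ converges to $(x^*,0)$ and satisfies $y(t)\in\operatorname{int}\Omega$ for all $t\ge0$.*

*Proof.* We use the standard composite-Lyapunov and boundary-layer estimates of singular perturbation theory [7, Ch. 11], written out for (9). Constants $C$ do not depend on $\epsilon$.

(a) Put $\tau=\min\{1,k\mu/\beta\}$. Since $\nabla W^\top f\le0$, we have $\nabla W^\top f\le\tau\nabla W^\top f$. Assumptions 2(b) and 5 then give
$$\nabla W(x)^\top q(x,0)\le-\tau\alpha\|x-x^*\|^2.$$
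Let $U=W+\frac12\|e\|^2$, and choose $c>0$ so that the compact set $\{U\le c\}$ lies in $\mathcal O$. On this set $q$ is Lipschitz, and $q(x^*,0)=0$. Hence, almost everywhere,
$$\dot U\le-\tau\alpha\|x-x^*\|^2+C\|x-x^*\|\|e\|-(a/\epsilon-C)\|e\|^2.$$
For small $\epsilon$ the right side is negative definite. By (3), solutions starting in $\{U<c\}$ stay there and converge exponentially.

(b) Let $\bar x$ solve $\dot{\bar x}=q(\bar x,0)$ from $x_0$. By Theorem 1, it stays in $X$, and $W(\bar x(T))<c$ for some $T>0$. The compact set
$$K=(\{x_0\}\times\mathcal B)\cup(\bar x([0,T])\times\{0\})$$
has a compact neighbourhood $K'\subset\mathcal O$. As long as $t\le T$ and the solution of (9) has stayed in $K'$, both $\|\dot x\|$ and $\|\dot y\|$ are at most $C$. Variation of constants, followed by Gronwall's inequality, gives
$$\|e(t)\|\le\sqrt\gamma\exp(-at/\epsilon)+C\epsilon,\qquad\|x(t)-\bar x(t)\|\le C\int_0^t\|e(s)\|\,ds\le C\epsilon.$$
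For $t\le\sqrt\epsilon$ the solution is thus within $O(\sqrt\epsilon)$ of $\{x_0\}\times\mathcal B$. For $t\ge\sqrt\epsilon$ it is within $O(\epsilon)$ of $(\bar x(t),0)$. So for small $\epsilon$ it cannot reach $\partial K'$ by time $T$, and $U<c$ at time $T$. Part (a) applies from then on. $\blacksquare$

**Remark 4.** Theorem 3 needs neither the lower bound on $k$ nor the extra smoothness assumed in [1, Thm. 3]. That theorem is worded with one threshold for $\epsilon$ serving all large $k$ and all admissible initial states, although its proof chooses $\epsilon$ after both. Examples 2 and 3 show that neither dependence can be removed.

## VII. Examples

All three examples use $g(y)=\|y\|^2-2$, $\rho=1$ and scalar agents $\dot x_i=u_i$. In each, $y^*=0$ and $\nabla^2\phi(0)=I$. Recall that a complex number $\zeta$ has a square root with real part greater than $1$ if $|\zeta|+\operatorname{Re}\zeta>2$.

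**Example 1 (the connectivity condition).** Take $N=200$, the complete graph, and $V_i=x_i^2/460$, so that $230\dot y=u$. Let
$$\mathcal J_i=15y_i^2+y_i(Ay)_i,\qquad A=4\begin{bmatrix}0&\mathbf 1\mathbf 1^\top\\-\mathbf 1\mathbf 1^\top&0\end{bmatrix},$$
with blocks of size $100$. Then $F(y)=(30I+A)y$, $\mu=30$ and $\lambda_2=200$. Each row of $30I+A$ has norm $50$, so we may take $\theta_2=50$. Thus $\mu(\lambda_2-\theta_2)=4500>\theta_2^2$.

The subspace on which all estimates of each $y_j$ share a value $v_j$ is invariant for (6). On it, the linearization at the origin is
$$230\dot y=-230y+(199I-A)v,\qquad\dot v=y-v.$$
As $A$ has eigenvalues $\pm400\mathrm i$, the roots of $(s+1)^2=(199\pm400\mathrm i)/230$ are eigenvalues of this system. Since $(400+199)/230>2$, one has positive real part. The equilibrium is unstable.

**Example 2 (dependence on $k$).** Take two connected agents with $y_i=x_i$, $\mathcal J_1=\frac12y_1^2+4y_1y_2$ and $\mathcal J_2=\frac12y_2^2-4y_1y_2$. Let $k=1/\epsilon$, and let $v_j$ be the estimate of $y_j$. On the invariant subspace $z=v$, the linearization of (8) is
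$$\epsilon\dot y=-y-\begin{bmatrix}1&4\\-4&1\end{bmatrix}v,\qquad\epsilon\dot v=y-v.$$
Its eigenvalues are the roots of $(\epsilon s+1)^2=-1\pm4\mathrm i$. Since $\sqrt{17}-1>2$, the equilibrium is unstable for every $\epsilon>0$.

**Example 3 (dependence on the initial state).** Take one agent with $y=x$ and $F(y)=y$. Fix $k,\epsilon>0$, and start (8) from $z(0)=y(0)=y_0\in D$. Suppose the solution exists with $y\in\Omega$ on $[0,1]$ for values of $y_0$ arbitrarily close to $\sqrt2$. Then $y$ and $\dot z=(y-z)/\epsilon$ are bounded independently of $y_0$, and
$$\frac d{dt}\Big(\frac\epsilon2\dot z^2+k\phi(z)\Big)=-\dot z^2-ky\dot z.$$
Hence $\phi(z(t))\ge\phi(y_0)-C$ on $[0,1]$, with $C$ independent of $y_0$. As $y_0\uparrow\sqrt2$, this forces $z\to\sqrt2$ and $\dot y=-k(y+\phi'(z))\to-\infty$, uniformly on $[0,1]$. That contradicts $y\in\Omega$.

## VIII. Conclusions

The full-information theorem of Romano and Pavel rests on two inequalities. The dissipation inequality (4) bounds the state and yields a strictly feasible limit point, and the energy estimate (5) keeps the barrier finite. For strongly monotone games satisfying (7), the partial-information result is the same argument for a larger plant. With Assumption 5, the two-time-scale result follows by perturbation once the gain and the initial data are fixed.
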